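# On the Inequality of Cover and Hart for Reversible Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye showed that for independent observations in $\mathbb R^d$, with any distribution, the nearest neighbor probability of error tends to $2E\{\eta(X)(1-\eta(X))\}\le 2R^*(1-R^*)$. We replace independence by reversibility. The same limit holds when the observations are an arbitrary measurable function of an *arbitrary* stationary reversible Markov chain and each label depends only on its own observation. No mixing, ergodicity, density or continuity is assumed. Among complete separable metric spaces, the result covers every space in which the theorem for independent data is true.

We also find the limits of this extension. For ergodic sequences, the frequency of errors converges in probability, but need not converge almost surely. When the labels are dependent too, the best bound in $\mathbb R^d$ has order $\sqrt{R^*}$. An arbitrarily small departure from reversibility can raise the limiting error from 0 to almost 1.

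**Index Terms**—Dependent observations, inequality of Cover and Hart, nearest neighbor rule, reflection positivity, reversible Markov chain.

## I. Introduction

Let $(X_i,\theta_i)$, $i\in\mathbb Z$, be a stationary sequence in $\Omega\times\{0,1\}$, where $(\Omega,\rho)$ is a separable metric space. The nearest neighbor rule guesses $\theta_0$ by $\theta_J$, where $X_J$ is closest to $X_0$ among $X_{-1},\dots,X_{-n}$. Ties are broken uniformly at random, independently at each use of the rule. Let $\mu$ be the law of $X_0$, and put
$$\eta(x)=P\{\theta_0=1\mid X_0=x\},\qquad R^*=\int\min(\eta,1-\eta)\,d\mu,\qquad R_n=P\{\theta_J\ne\theta_0\}.$$
We ask when
$$R_n\longrightarrow R:=2\int\eta(1-\eta)\,d\mu\le 2R^*(1-R^*).\tag{1}$$

For independent pairs, Cover and Hart [1] obtained (1) under continuity conditions. Devroye [2], following Stone [3], obtained it for all distributions on $\mathbb R^d\times\{0,1\}$. (He breaks ties by index, which gives the same $R_n$ for independent pairs.) After work in [4] and [5], Pestov [6] showed that a complete separable metric space satisfies $\limsup R_n\le2R^*$ for all distributions if and only if it is sigma-finite dimensional.

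Results for dependent data carry other restrictions. Kulkarni and Posner [7] allow arbitrary sampling but need continuity of $\eta$. Holst and Irle [8] and Ryabko [9] treat models in which the dependence is carried by the sequence of classes. The closest result is that of Dasgupta and So [10]. They allow all measurable noiseless labels, provided that the conditional laws of $X_i$ given the past are uniformly absolutely continuous with respect to an upper doubling measure. Hanneke [11] and Blanchard [12] give nonstationary sequences on which the rule fails.

Our condition does not limit the strength of the dependence. For a stationary sequence $(Y_i)$ and a bounded measurable real function $\Phi$, write
$$\Phi^-=\Phi(Y_0,Y_{-1},\dots,Y_{-n}),\qquad \Phi^+=\Phi(Y_0,Y_1,\dots,Y_n).$$
The sequence is *reflection positive* if, for all $n$ and $\Phi$,
$$E\Phi^-=E\Phi^+,\qquad E\{\Phi^-\Phi^+\}\ge (E\Phi^-)^2.\tag{2}$$
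This notion comes from mathematical physics [13], [14].

Suppose that $Y_i=\phi(Z_i)$, where $(Z_i)$ is a stationary Markov chain on a standard Borel space that is *reversible*, i.e., $(Z_0,Z_1)$ and $(Z_1,Z_0)$ have the same law. Given $Z_0$, the variables $\Phi^-$ and $\Phi^+$ are independent and identically distributed, so (2) holds. This covers independent and exchangeable sequences, Metropolis chains, sampled reversible diffusions, and partial or noisy observations of them. Property (2) also passes to weak limits. Taking limits of sums of autoregressions gives, for example, the long-memory Gaussian sequences with covariance $(1+|i|)^{-a}$, $0<a<1$.

We call the labels *memoryless* if, given all the $X_i$, the $\theta_i$ are independent and equal 1 with probabilities $\eta(X_i)$. This is automatic for independent pairs and when $R^*=0$.

## II. The Basic Theorem

A set $\Lambda\subseteq\Omega$ has *covering constant $\kappa$ at scale $s$* if every finite family of closed balls with centers in $\Lambda$ and radii in $(0,s)$ has a subfamily that covers all the centers and contains no point of $\Omega$ more than $\kappa$ times. By Besicovitch's covering theorem, $\mathbb R^d$ has a finite covering constant $\kappa_d$ at scale $\infty$.

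The space $\Omega$ is *sigma-finite dimensional* if it is a countable union of sets that have finite covering constants at positive scales. These sets can be taken closed and increasing [6, Sec. 3].

**Theorem 1:** *Let $\Omega$ be sigma-finite dimensional, for example $\mathbb R^d$. If $(X_i)$ is reflection positive and the labels are memoryless, then (1) holds. Furthermore, if $k\to\infty$ and $k/n\to0$, the probability of error of the $k$-nearest neighbor rule tends to $R^*$.*

*Proof:* We show that for *every* stationary sequence, the neighbors from the past and the neighbors from the future are rarely both misleading. Reflection positivity enters only in the last step.

Let $1\le k\le n$ with $k/n\to0$; the value $k=1$ is allowed. Let $r^-$ be the $k$th smallest of the distances $\rho(X_0,X_{-j})$, $1\le j\le n$. Let $kw_j^-$ be the probability, given all the $X_i$, that $X_{-j}$ is selected as one of the $k$ neighbors. Thus $\sum_jw_j^-=1$. Define $r^+$ and $w_j^+$ in the same way from $X_1,\dots,X_n$.

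*Step 1: The distances tend to zero.* Let $C$ be a Borel set of diameter at most $\delta$. At most $k$ indexes $i\in[1,n]$ have $X_i\in C$ while fewer than $k$ of $X_{i-n},\dots,X_{i-1}$ lie in $C$. By stationarity, $P\{X_0\in C,\ r^->\delta\}\le k/n$. Sum over a countable partition of $\Omega$ into such sets and use dominated convergence. The same argument applies to $r^+$, so
$$r^\pm\to0\quad\text{in probability.}\tag{3}$$

*Step 2: A maximal inequality.* Let $(X_i,H_i)$ be stationary, with $H_i\in\{0,1\}$ and $p=P\{H_0=1\}$. Call $i$ *marked* if $H_i=1$. Let $\Lambda$ be closed, with covering constant $\kappa$ at scale $s$. Put
$$M_i=\sup_B\frac{\#\{j:|j-i|\le n,\ X_j\in B,\ H_j=1\}}{\#\{j:|j-i|\le n,\ X_j\in B\}},$$
where $B$ runs over the closed balls with center $X_i$ and radius in $(0,s)$. Only finitely many points are counted, so admitting open balls, or the closed ball of radius 0, does not change $M_i$.

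Fix $t>0$. For every $i\in[1,n]$ with $X_i\in\Lambda$ and $M_i>t$, choose a ball whose ratio exceeds $t$. Pass to a subfamily $\mathcal B$ as in the definition of $\kappa$. Since $[1,n]\subseteq[i-n,i+n]\subseteq[1-n,2n]$, the number of such $i$ is at most
$$\sum_{B\in\mathcal B}\#\{j\in[1,n]:X_j\in B\}\le\frac1t\sum_{B\in\mathcal B}\ \sum_{j=1-n}^{2n}H_jI_{[X_j\in B]}\le\frac\kappa t\sum_{j=1-n}^{2n}H_j.$$
Taking expectations gives
$$P\{X_0\in\Lambda,\ M_0>t\}\le3\kappa p/t.\tag{4}$$

*Step 3: Past and future together.* Let $F^\pm=\sum_jw_j^\pm H_{\pm j}$. We claim that $\min(F^-,F^+)\le4M_0$ whenever $r^-,r^+<s$.

Let $m^\pm\ge k$ be the number of the points $X_{\pm1},\dots,X_{\pm n}$ in the closed ball of radius $r^\pm$ about $X_0$. Let $h^\pm$ of these be marked, and let $h_\circ^\pm$ of the marked ones lie in the open ball. If the open ball holds $a<k$ of these points, each point on the sphere is selected with probability $(k-a)/(m^\pm-a)\le k/m^\pm$. Hence
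$$F^\pm\le h_\circ^\pm/k+h^\pm/m^\pm.$$

By symmetry, assume $r^-\le r^+$. The open ball of radius $r^-$ holds at most $2k-1$ of $X_{-n},\dots,X_n$, so $h_\circ^-/k\le2M_0$. If $r^-<r^+$, the closed ball holds at most $m^-+k\le2m^-$ of them, so $h^-/m^-\le2M_0$. If $r^-=r^+$, then also $h_\circ^+/k\le2M_0$, and
$$\min\Big(\frac{h^-}{m^-},\frac{h^+}{m^+}\Big)\le\frac{h^-+h^+}{m^-+m^+}\le2M_0.$$
This proves the claim. By (4),
$$P\{X_0\in\Lambda,\ r^-<s,\ r^+<s,\ F^->t,\ F^+>t\}\le12\kappa p/t.\tag{5}$$

*Step 4: Measurable functions.* For a Borel function $f:\Omega\to[0,1]$, put
$$D_n^\pm=\sum_jw_j^\pm\,|f(X_{\pm j})-f(X_0)|.$$
Fix $\epsilon\in(0,1)$. Choose $\Lambda,\kappa,s$ with $\mu(\Lambda)>1-\epsilon$. Bounded Lipschitz functions are dense in $L^1(\mu)$, so there is one, $g$, with $\mu\{|f-g|>\epsilon\}\le\epsilon^2/\kappa$. Mark $i$ when $|f(X_i)-g(X_i)|>\epsilon$.

By (3), and (5) with $t=\epsilon$, the following hold outside an event of probability at most $14\epsilon+o(1)$:

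- the index 0 is unmarked;
- $|g-g(X_0)|\le\epsilon$ within distance $\max(r^-,r^+)$ of $X_0$;
- $\min(F^-,F^+)\le\epsilon$.

Together they imply $\min(D_n^-,D_n^+)\le4\epsilon$. Since $0\le D_n^\pm\le1$, every stationary sequence satisfies
$$E\{D_n^-D_n^+\}\to0.\tag{6}$$

*Step 5: Reflection.* By (2) and (6),
$$(ED_n^-)^2\le E\{D_n^-D_n^+\}\to0.\tag{7}$$
Take $f=\eta$ and $k=1$. Given all the $X_i$ and $J$, the probability of error is
$$2\eta(X_0)(1-\eta(X_0))+(\eta(X_J)-\eta(X_0))(1-2\eta(X_0)).\tag{8}$$
Thus $|R_n-R|\le ED_n^-\to0$. The inequality in (1) is Jensen's inequality for $u(1-u)$, with $u=\min(\eta,1-\eta)$.

For general $k$, let $\hat\eta$ be the average of the selected labels. A majority vote that differs from the Bayes decision costs $|2\eta(X_0)-1|\le2|\hat\eta-\eta(X_0)|$. The conditional variance of $\hat\eta$ is at most $1/(4k)$. The probability of error therefore lies between $R^*$ and $R^*+2ED_n^-+k^{-1/2}$, and (7) completes the proof. ∎

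**Remark 1:** Approximation by a continuous function is Stone's device [3]. Handling ties by counting balls with a large marked fraction is an idea of Collins, Kumari and Pestov [5]. Both arguments exchange the test point with the sample points, which is not possible here. Steps 3 and 5 replace that exchange.

**Remark 2:** For complete separable $\Omega$, the dimension hypothesis cannot be weakened, because it is necessary already for independent data [6].

**Remark 3:** By (6), an arbitrary stationary sequence has $ED_n^\pm\to0$ if and only if
$$ED_n^--ED_n^+\to0\quad\text{and}\quad\liminf_n\operatorname{cov}(D_n^-,D_n^+)\ge0.$$
When $k=1$ and $f=\eta$ is an indicator, $ED_n^\pm$ are the probabilities of error in the two directions of time. Every $\eta$ is a uniform limit of simple functions. So this asymptotic form of (2), required for all indicators $f$, is necessary and sufficient for (1) to hold in both directions of time for all memoryless labels.

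## III. The Frequency of Errors

For independent data and nonatomic $\mu$, Devroye [2] also proved that the conditional probability of error given the sample tends to $R$ in probability. For a Markov chain, that quantity depends on the current state and need not settle down. Its natural replacement is the frequency of errors
$$L_N=\frac1N\sum_{i=1}^NI_{[\theta_{J_i}\ne\theta_i]},$$
where $X_{J_i}$ is the nearest neighbor of $X_i$ among $X_0,\dots,X_{i-1}$.

**Theorem 2:** *(a) If $(X_i)$ is ergodic and the conditions of Theorem 1 hold, then $L_N\to R$ in probability.*

*(b) For every $\epsilon\in(0,1)$ there is such a sequence in $[0,1]$, a function of a reversible Markov chain, with $R^*=0$ and $\limsup L_N\ge1-\epsilon$ a.s.*

*Note:* Atoms are allowed in (a). Part (b) shows that the almost sure conclusion of [10] does not extend to reversible chains.

## IV. Dependent Labels and Irreversible Chains

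We first drop the assumption that the labels are memoryless.

**Theorem 3:** *(a) If the sequence of pairs $(X_i,\theta_i)$ in $\mathbb R^d\times\{0,1\}$ is reflection positive, then*
$$\limsup R_n\le R^*+7\sqrt{\kappa_dR^*}.$$

*(b) For every $\delta\in(0,1/2]$ there is such a sequence with $d=1$, a function of a reversible Markov chain, with $R^*=\delta$ and $\limsup R_n\ge\sqrt{R^*}/50$.*

Next we keep the labels noiseless and perturb reversibility.

**Theorem 4:** *For every $\epsilon\in(0,1)$ there are stationary ergodic Markov chains $(X_i)$ on $[0,1]$, indexed by $b\in[0,1)$, and labels with the following properties.*

1. *The law of $(X_0,\theta_0)$ does not depend on $b$, and $R^*=0$.*
2. *The chain with $b=0$ is reversible, so that $R_n\to0$.*
3. *The law of $(X_0,X_1)$ has a density with values in $[1-b,1+b]$ with respect to its law for $b=0$.*
4. *For every $b>0$, $\liminf R_n\ge1-\epsilon$.*

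**Remark 4:** The first condition in (2) does not suffice by itself. Choose the direction of time in Theorem 4 by a fair coin. The resulting sequence is symmetric in time, with $R^*=0$ and $\liminf R_n\ge(1-\epsilon)/2$. The constant $1/2$ is optimal: for time-symmetric sequences with $R^*=0$, (6) gives
$$2R_n=E\{D_n^-+D_n^+\}\le1+E\{D_n^-D_n^+\}\to1.$$

## V. Lemmas Needed for the Examples

In all three examples, observations approach a rare point geometrically fast, so that it remains their nearest neighbor. This mechanism is borrowed from Blanchard [12]. The lemmas below realize it in a stationary Markov chain at infinitely many time scales. They and Theorems 2–4 are proved in the Appendix.

Given positive integers $Q_j$, encode a sequence of *digits* $v_j\in\{0,\dots,Q_j-1\}$ by
$$x(v)=\sum_{j\ge1}e_jv_j\in[0,1],\qquad e_j=\prod_{l\le j}(4Q_l)^{-1}.$$

**Lemma 1:** *The encoding is injective. Suppose that $v'$ agrees with $v$ before place $j$. Suppose that $v''$ either disagrees with $v$ before place $j$ or has $|v''_j-v_j|>|v_j'-v_j|$. Then $|x(v')-x(v)|<|x(v'')-x(v)|$.*

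Suppose that a finite initial string $W_i$ of the digits of $X_i$ has been defined, together with marks $H_i\in\{0,1\}$. The string may be empty. Assume:

**(A)** $(W_i,H_i)$ is a function of a stationary, irreducible, aperiodic, reversible chain with finitely many states, and $W_0$ is independent of $H_0$.

To *add a level* with parameters $c>0$ and $n\ge2$, put $M=n^2$ and $Q=n3^M$. Take three stationary sequences with uniform marginals, independent of each other and of everything defined before:

- $U_i$ are independent, on $\{0,\dots,\lceil cn\rceil-1\}$;
- $S_i$ is a random walk on $\{0,\dots,M-1\}$ modulo $M$, with steps uniform on $\{-1,0,1\}$;
- $T_i\in\{0,\dots,Q-1\}$ is redrawn uniformly with probability $n^{-2}$ at each step, and is otherwise unchanged.

Append to $W_i$ the two digits $U_i$ and
$$V_i=\big(T_i+(1-H_i)3^{M-S_i}\big)\bmod Q.$$
The pair $(U_0,V_0)$ is uniform and independent of everything defined before the level, so (A) persists. We say that $j$ is a *match* for $i$ if $(W_j,U_j)=(W_i,U_i)$.

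**Lemma 2:** *Fix $c$ and let $n\to\infty$. Given $(W_0,H_0)=(w,h)$, consider the points $l/n$, $1\le l\le n$, for which $-l$ is a match for 0, with marks $H_{-l}$. They converge in law to a Poisson process on $[0,1]$ of rate $P\{W_0=w\}/c$, with independent marks distributed as $H_0$.*

**Lemma 3:** *For any $n+1$ consecutive times, there is an event $\Gamma$, determined by $S$ and $T$, with $P(\Gamma)\ge1-4/n$, on which the following holds among those times. Suppose that $i$ is unmarked, some earlier match for $i$ is marked, and every earlier match $j$ has $S_j<S_i$. Then every nearest neighbor of $X_i$ among the earlier times is marked, whatever the later digits are.*

## Appendix

*Proof of Lemma 1:* The digits after place $j$ contribute between 0 and $\frac14\sum_{l\ge j}e_l\le e_j/3$. So if two sequences agree before place $j$ and differ there by $a\ge0$, the distance between their codes is within $e_j/3$ of $ae_j$. Both assertions follow. ∎

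*Proof of Lemma 2:* The lags $l$ with $U_{-l}=U_0$ form a Bernoulli process with parameter $1/\lceil cn\rceil$, independent of the sequence $(W_i,H_i)$. Divided by $n$, they converge to a Poisson process of rate $1/c$ on $[0,1]$. In particular, their number is bounded in probability, and their distances from each other and from 0 tend to infinity in probability.

By the convergence theorem for finite chains, the pairs $(W_{-l},H_{-l})$ at these lags are asymptotically, in total variation, independent copies of $(W_0,H_0)$, independent of the pair at time 0. Retain the lags with $W_{-l}=w$ and use the independence in (A). ∎

*Proof of Lemma 3:* Let $\Gamma$ be the event that $T$ is constant on the interval, that $T+3^M<Q$, and that $n\le S<M-n$ at the first time. These conditions fail with probabilities at most $1/n$, $1/n$ and $2/n$. On $\Gamma$, no reduction modulo $M$ or $Q$ takes place.

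Put $v=3^{M-S_i}$. A marked match $j$ has $|V_j-V_i|=v$. An unmarked match with $S_j<S_i$ has $|V_j-V_i|\ge2v$. Apply Lemma 1. ∎

*Proof of Theorem 2(a):* Let $\mathcal G$ be generated by all the $X_i$ and $J_i$. Take $f=\eta$ and $k=1$. By (7), (8) and stationarity,
$$E\Big|E\{L_N\mid\mathcal G\}-\frac1N\sum_{i=1}^N2\eta(X_i)(1-\eta(X_i))\Big|\le\frac1N\sum_{i=1}^NED_i^-\to0.$$
The ergodic theorem gives $E\{L_N\mid\mathcal G\}\to R$ in probability.

Given $\mathcal G$, the errors at times $i$ and $j$ are independent unless $\{i,J_i\}$ meets $\{j,J_j\}$. Therefore
$$\operatorname{var}(L_N\mid\mathcal G)\le\frac3N+\frac1{N^2}\#\{(i,j):i\ne j,\ J_i=J_j\}.\tag{9}$$
It remains to show that the last term has expectation $o(1)$. Let $A$ be the set of atoms of $\mu$.

Let $t_i$ count the $l\in[0,i-1]$ with $X_l=X_i$. Since ties are broken independently, for $j\ne i$,
$$P\{J_i=J_j,\ X_i\in A\}\le\sum_{a\in A}E\Big\{\frac{I_{[X_i=a]}}{\max(1,t_i)}\Big\}.$$
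Each atom is visited infinitely often a.s., and the term for $a$ is at most $\mu(\{a\})$. The sum therefore tends to 0 as $i\to\infty$.

Now consider pairs with $X_i\notin A$. If $J_i=J_j$, then $\rho(X_i,X_j)\le2\delta$ or one of the two nearest neighbor distances exceeds $\delta$. By (3), the second case contributes $o(1)$.

For the first case, apply the ergodic theorem to a countable convergence-determining class. Almost surely, the empirical measure and its restriction to $A^c$ converge weakly to $\mu$ and $\mu|_{A^c}$. By the portmanteau theorem and Fatou's lemma, the upper limit of the contribution is at most
$$(\mu|_{A^c}\times\mu)\{(x,y):\rho(x,y)\le2\delta\}.$$
This tends to 0 with $\delta$, because the diagonal is null for this product measure. ∎

*Proof of Theorem 2(b):* Let $H_i^{(s)}$, $i\in\mathbb Z$, $s\ge1$, be independent Bernoulli variables with means $\delta_s=\epsilon2^{-s}$. Put $\theta_i=\max_sH_i^{(s)}$.

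The digits are built in stages. In stage $s$ we add finitely many levels with marks $H^{(s)}$, and then append $H_i^{(s)}$ itself as a digit. Condition (A) holds whenever a level is added. The label is a function of $X_i$, so $R^*=0$. The underlying chain is a countable product of independent finite irreducible aperiodic reversible chains. It is therefore reversible and ergodic.

Fix $s$ and put $\alpha=(s+1)^{-4}$. Choose $\lambda\ge1$ with $e^{-\alpha\delta_s\lambda}\le\alpha$, and put $\tau=\alpha/\lambda$. When a level is to be added, all strings $w$ whose recorded marks are zero have the same probability, say $q$. Take $c=q/\lambda$, so that the rate in Lemma 2 is $\lambda$ for these strings.

Let $G$ be the event that $\Gamma$ holds on $[0,n]$ and that $S_j<S_i$ whenever $0\le j\le i-\tau n$ and $i\le n$. The continuous paths $y$ on $[0,1]$ with $y(0)=0$ and $y(u)<y(t)$ for all $t-u\ge\tau$ form a nonempty open set. This set has positive Wiener measure. By Donsker's theorem, $P(G)\ge\beta_s$ for large $n$, where $\beta_s>0$ depends only on the stage.

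Call $i\in[1,n]$ *exceptional* if $\theta_i=0$ and at least one of the following holds:

- $i<\alpha n$;
- $i$ has an earlier match at a lag less than $\tau n$;
- $i$ has no earlier marked match at a lag of at most $\alpha n$.

Let $Y$ be the fraction of exceptional indexes. It is independent of $G$. By Lemma 2 and stationarity, for large $n$,
$$EY\le\alpha+\lambda\tau+e^{-\alpha\delta_s\lambda}+o(1)\le4\alpha.$$
Fix $n\ge s$ so large that this bound and $P(G)\ge\beta_s$ both hold. On $G$, Lemma 3 gives
$$L_n\ge\frac1n\sum_{i=1}^n(1-\theta_i)-Y.\tag{10}$$

Add levels in this way until the sum of their probabilities $P(G)$ first reaches $s$. This takes finitely many levels, and the sum is then at most $s+1$. The events $G$ of different levels are independent, so none occurs with probability at most $e^{-s}$. By Markov's inequality, the probability that some level has both $G$ and $Y>\sqrt\alpha$ is at most $4(s+1)\sqrt\alpha=4/(s+1)$.

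Thus, with probability tending to 1 as $s\to\infty$, (10) holds for some $n\ge s$ with $Y\le(s+1)^{-2}$. By Fatou's lemma, this happens for infinitely many $s$ a.s. The strong law of large numbers gives $\limsup L_N\ge P\{\theta_0=0\}\ge1-\epsilon$ a.s. ∎

*Proof of Theorem 3(a):* Let $f=I_{[\eta>1/2]}$, and mark $i$ when $\theta_i\ne f(X_i)$. Then $p=R^*$. Take $k=1$, apply (2) to $I_{[F^\pm>t]}$, and use (5) with $\Lambda=\mathbb R^d$ and $s=\infty$. This gives $P\{F^->t\}^2\le12\kappa_dR^*/t$. Hence
$$P\{H_J=1\}=EF^-\le\int_0^1\sqrt{12\kappa_dR^*/t}\;dt\le7\sqrt{\kappa_dR^*}.$$
Finally,
$$R_n\le P\{H_0=1\}+P\{H_J=1\}+P\{f(X_J)\ne f(X_0)\},$$
and the last term tends to 0 by (7). ∎

*Proof of Theorem 3(b):* Let $\theta_i=H_i$ be independent Bernoulli variables with mean $\delta$. Starting from the empty string, add infinitely many levels with these marks. The underlying product chain is reversible. Also $X_0$ is independent of $\theta_0$, so $R^*=\delta$.

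At each level $W_0$ is uniform. Choose $c$ so that the rate in Lemma 2 is $1/\delta$. Consider the event that $\theta_0=0$, that 0 has no match at lags up to $\delta n$, and that it has a marked match at a lag in $(\delta n,n]$. Its probability tends to
$$(1-\delta)\,e^{-1}\big(1-e^{-(1-\delta)}\big).$$

Independent of it is the event that $\Gamma$ holds on $[-n,0]$ and $S_{-l}<S_0$ for $\delta n\le l\le n$. By Donsker's theorem, the probability of this second event tends to the probability that Brownian motion is negative throughout $[\delta,1]$. By the arcsine law, that is $\pi^{-1}\arcsin\sqrt\delta$.

When both events occur, the rule errs, by Lemma 3. The product of the two limits is at least
$$\frac{1-e^{-1/2}}{2\pi e}\sqrt\delta>\frac{\sqrt\delta}{50}.$$
At the $j$th level we can therefore choose $n\ge j$ with $R_n\ge\sqrt\delta/50$, regardless of the later digits. ∎

*Proof of Theorem 4:* Let $S_i$ be the stationary random walk on the 2-adic integers with Haar marginal and steps $1,0,-1$, taken with probabilities $(1+b)/3,\ 1/3,\ (1-b)/3$. Modulo any power of 2, this is an irreducible aperiodic walk with uniform marginal.

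Independently, let $U_{ik}$ be uniform on $\{0,\dots,k\}$ and let $H_{ik}$ be Bernoulli with mean $\delta_k=\epsilon2^{-k}$, all independent for $i\in\mathbb Z$ and $k\ge1$. Put
$$p_k=\frac{\delta_k}{(k+1)!}\prod_{j<k}(1-\delta_j),\qquad C_k=k/p_k.$$
Choose powers of two $M(k,u)$, $0\le u\le k$, increasing in the lexicographic order of $(k,u)$ so quickly that the intervals
$$I(k,u)=[\,M(k,u)/C_k,\ C_{k+1}M(k,u)\,]$$
are disjoint. Let $X_i$ have the digits $U_{i1},V_{i1},U_{i2},V_{i2},\dots$, where
$$V_{ik}=(1-H_{ik})\,3^{\,m-(S_i\bmod m)},\qquad m=M(k,U_{ik}).$$
Let $\theta_i=\max_kH_{ik}$.

The digits determine every $U_{ik}$ and $H_{ik}$. Almost surely $H_{ik}=0$ for all large $k$, so they determine $S_i$ too. Hence $(X_i)$ is a stationary Markov chain. It is ergodic because all its finite quotients, obtained by reducing $S_i$ modulo a power of 2 and keeping finitely many $k$, are ergodic. Properties 1–3 follow from the construction and Theorem 1.

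Let $b>0$. Condition on all the $U_{0k}$ and $H_{0k}$, with $\theta_0=0$, and write $m_k=M(k,U_{0k})$. A given $n$ lies in at most one $I(k,u)$, and $P\{U_{0k}=u\}=1/(k+1)$. So, with probability tending to 1, $n$ lies in none of the intervals $I(k,U_{0k})$. For large $n$ there is then a $k\ge2$ with
$$C_km_{k-1}<n<m_k/C_k.$$
This $k$ is determined by the conditioning. It tends to infinity uniformly as $n\to\infty$, because $n<M(k,k)$.

Let $\Delta_l$ be the integer sum of the steps from time $-l$ to time 0. We show that each of the following three events has conditional probability tending to 1.

*(i) Some $X_{-l}$, $1\le l\le n$, shares its first $2k-1$ digits with $X_0$ and has $H_{-l,k}=1$.* The drift is $2b/3$, so $\Delta_n\ge bn/2$ with probability tending to 1. In that case $m_{k-1}$ divides $\Delta_l$ for at least $bC_k/2-1$ lags $l\le n$. At each such lag, independently with probability $p_k$, we have $U_{-l,j}=U_{0j}$ for $j\le k$, $H_{-l,j}=0$ for $j<k$, and $H_{-l,k}=1$. This suffices, since $m_j$ divides $m_{k-1}$ for $j<k$. The probability of failure is at most $o(1)+e^{1-bk/2}$.

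*(ii) Every $l\ge1$ with $U_{-l,k}=U_{0k}$ has $\Delta_l\ge1$.* The probability of failure is at most $(k+1)^{-1}\sum_{l\ge1}P\{\Delta_l\le0\}$. The series converges by Hoeffding's inequality.

*(iii) $S_0\bmod m_k\ge n$.* The probability of failure is $n/m_k<1/C_k$.

Assume (i)–(iii), and put $v=V_{0k}>0$. The point in (i) differs from $X_0$ by $v$ in place $2k$. Now take any $X_{-l}$, $1\le l\le n$, that shares the first $2k-1$ digits of $X_0$ and has $H_{-l,k}=0$. By (ii) and (iii),
$$S_{-l}\bmod m_k=(S_0\bmod m_k)-\Delta_l<S_0\bmod m_k.$$
Thus $V_{-l,k}\ge3v$, and this point differs from $X_0$ by at least $2v$ in place $2k$. By Lemma 1, every nearest neighbor of $X_0$ has $H_{-l,k}=1$, and so has label 1. Therefore $\liminf R_n\ge P\{\theta_0=0\}\ge1-\epsilon$. ∎
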